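# Adaptive Seeding Beyond One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive seeding, one budget pays for two decisions. We first recruit accessible nodes of a network, whose neighbors then appear independently at random. We then select among those neighbors to maximize a monotone submodular function. Badanidiyuru, Papadimitriou, Rubinstein, Seeman and Singer gave a $(1-1/e)^2\approx0.3996$ approximation and asked whether that ratio is optimal. We show that it is not. Our polynomial-time policies are $0.535$-optimal for every monotone submodular function and $0.583$-optimal for coverage functions. When the appearance probabilities are bounded below by a constant, we obtain $1-1/e-\varepsilon$, which determines the approximation threshold of that case. The approach comes from submodular meta-learning. Each realization of the neighbors is a task, and its solution has a part that ignores the task and a part that is personalized to it. A coupled analysis of the two orders in which these parts can be built takes the guarantee past $1/2$.

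## 1 Introduction

Many learning systems must pay for access to data before they know which data will be useful. In influence maximization [6], for instance, a campaign can usually reach only its own customers, whose friends tend to be far more influential. Adaptive seeding [2] models this situation. Part of the budget recruits customers, some of their friends show up, and the rest of the budget is spent on those friends.

Without randomness, the best possible ratio is $1-1/e$ [3, 8]. With randomness, the best ratio we know of in the literature is $(1-1/e)^2$, even for coverage functions [3]. The second factor is the cost of comparing with a non-adaptive benchmark. Whether this ratio is optimal is one of the main open questions of [3].

We compare directly with the adaptive optimum. The difficulty is that the optimum may, in a rare realization, select a very large group of neighbors of a single node. Such groups cannot be enumerated. Our starting point is the division of a solution into a shared and a personalized part, introduced for meta-learning by Adibi, Mokhtari and Hassani [1]. We imitate the rare large groups by a set built almost without looking at the realization, and we personalize this set with small groups. We then return to the large groups, this time competing with those of an independent realization.

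**Contributions.** We prove three guarantees against the optimal adaptive policy.

- For every monotone submodular objective we obtain $(1-1/e)e^{-1/6}-\varepsilon$, which exceeds $0.535$ for small $\varepsilon$.
- For coverage objectives, including the standard influence models, we obtain $0.583$.
- If all appearance probabilities are at least a fixed constant, we obtain $1-1/e-\varepsilon$ for every monotone submodular objective. This is optimal.

We do not determine the exact threshold for unrestricted instances.

### 1.1 Related work

**Adaptive Seeding.** Seeman and Singer [2] introduced the problem and gave a constant ratio for triggering models. General submodular objectives were treated in [3], non-uniform costs in [4], and scalable methods for linear objectives in [5]. From [3] we borrow the enumeration of constant-size blocks and the treatment of small or slightly exceeded budgets.

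**Submodular Meta-Learning.** In [1], a common set is chosen at training time and completed for each task. Building the two parts in either order is shown to be $1/2$-optimal, and coupling the two analyses gives $0.53$. A second algorithm spends its budgets at proportional expected rates and is analyzed up to a stopping time. We use both ideas. In [1] every task can use the whole ground set, whereas here the first decision determines which elements are available.

**Other Tools.** Our probing rule is the adaptive greedy rule of [9, 10]. Training uses online gradient descent [11]. The result for coverage uses the usual concave relaxation [13, 2] and the conversion of a no-regret sequence into a mixed strategy [12]. The last result uses hypercontractivity [14].

## 2 Problem Statement: Adaptive Seeding

**Setup.** A bipartite graph joins *parents* $X$ to *children* $Y$. Every child has a parent, and $n=|X|+|Y|$. We write $N(S)$ for the children adjacent to $S\subseteq X$. A random set $R\subseteq Y$ contains each child $j$ independently with known probability $p_j$. The objective $f:2^Y\to\mathbb R_+$ is monotone and submodular, has $f(\emptyset)=0$, and is given by a value oracle. We write $f(T\mid A)=f(A\cup T)-f(A)$.

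Given a budget $k\le n$, a *policy* chooses $S\subseteq X$, observes $R\cap N(S)$, and chooses $T\subseteq R\cap N(S)$. The constraint $|S|+|T|\le k$ must hold in every realization. The largest value of $\mathbb E f(T)$ is denoted by $\mathrm{OPT}$. A policy is $\rho$-optimal if its value is at least $\rho\,\mathrm{OPT}$. We let policies read all of $R$, since they can simulate the coordinates they do not observe.

**Normalization.** Let $q=1-1/e$, and let $\varepsilon$ be a small constant with $1/\varepsilon$ an integer. The constants in $O(\cdot)$ are absolute.

**Lemma 1.** *At a loss of $O(\varepsilon)$ in the ratio, we may*

1. *assume that $p_j\ge\varepsilon/n$ for all $j$ and $\max_j f(\{j\})=1$;*
2. *assume that $k$ exceeds any given constant;*
3. *use policies that always satisfy $|S|\le k_1$ and $|T|\le k_2$, where $k_1+k_2\le(1+O(\varepsilon))k$. Every such policy has value at most $2\,\mathrm{OPT}$.*

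In particular, $f\le n$ and $\mathrm{OPT}\ge\varepsilon/n$, so the value of a policy can be estimated by polynomially many simulations.

Let $S^*$ be the first stage of an optimal deterministic policy, and let $K=k-|S^*|$. We assume that $K$ is known, by trying all values and keeping the best policy. Assign each child in $N(S^*)$ to one adjacent parent in $S^*$. For $T\subseteq N(S^*)$, let $T(u)$ be the part of $T$ assigned to $u$.

**Tasks and coins.** From $R$ we generate independent subsets $W,Q_1,\dots,Q_{1/\varepsilon}\subseteq R$, each with independent coordinates, such that
$$\Pr(j\in W)=(1-\varepsilon)p_j,\qquad \Pr(j\in Q_m)=c_j:=\varepsilon^2p_j .$$
This is possible coordinate by coordinate, because these probabilities sum to $p_j$. We call $W$ the *task*. The indicator of $j\in Q_1$ is the *coin* of $j$, and it is inspected only when $j$ is probed. The other sets $Q_m$ are needed only in Section 3.3.

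**Two parts of the optimum.** Put $b=\varepsilon^{-7}$ and $D=2\varepsilon^{-41}$, and assume $D\le\varepsilon^5k$.

**Proposition 1.** *There are a nonnegative integer vector $x^*$ with $\sum_ux^*_u\le|S^*|+\varepsilon k$ and sets $H,L\subseteq W\cap N(S^*)$, both functions of $W$, such that*

1. *$|H|+|L|\le K$ and $\mathbb Ef(H\cup L)\ge(1-\varepsilon)\mathrm{OPT}$;*
2. *$|H(u)|\le Dx_u^*$ for all $u\in S^*$;*
3. *$\Pr(j\in L)\le\varepsilon^{20}p_j$ for all $j$, and every nonempty $L(u)$ has more than $D/2$ elements.*

Thus $H$ consists of small blocks, and $L$ consists of large groups of rarely used children. The split $\sigma^*=|L|$ of the budget depends on the task and is unknown to us.

## 3 Algorithms for Adaptive Seeding

### 3.1 A Randomized Greedy Phase

All our policies are built from one routine. It takes an objective $\phi$, an initial set $A_0$, a budget $\kappa$, and a vector $x\in\mathbb R_+^X$ with integer sum $\ell$. Except in Section 3.3, $\phi=f$.

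> **Algorithm 1** $\mathrm{Fill}(\phi,A_0,x,\kappa)$
>
> In the first stage, buy parents $u_1,\dots,u_\ell$ drawn independently from $x/\ell$. In the second stage, for $i=1,\dots,\ell$:
>
> 1. For every $u\in X$, form a menu $\mathcal M_u$ of subsets of $N(u)$, with $\emptyset\in\mathcal M_u$.
> 2. Find distributions $y_u$ on $\mathcal M_u$ that maximize $\sum_ux_u\,\mathbb E_{T\sim y_u}\phi(T\mid A_{i-1})$ subject to $\sum_ux_u\,\mathbb E_{T\sim y_u}|T|\le\kappa$.
> 3. Draw $T_i\sim y_{u_i}$ and set $A_i=A_{i-1}\cup T_i$.
> 4. If $|T_1|+\dots+|T_i|>\kappa+\varepsilon^2k$, stop.
>
> Return the last set $A_i$.

Step 2 is a linear program. Let $\lambda_i\ge0$ be an optimal multiplier of its budget constraint, and define
$$s_{i,u}=\max_{T\in\mathcal M_u}\bigl(\phi(T\mid A_{i-1})-\lambda_i|T|\bigr)\ge0 .$$
By duality, the optimal value is $\langle x,s_i\rangle+\lambda_i\kappa$. We may take $\lambda_i\le1$, since all marginals are at most $1$. For steps after a stop, put $A_i=A_{i-1}$, $s_i=0$ and $\lambda_i=0$.

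There are two kinds of menus.

**Block mode.** The menu $\mathcal M_u$ contains all subsets of $N(u)\cap W$ of size at most $D$. It also contains all prefixes of length at most $\varepsilon^5k$ of the greedy sequence for $\phi(\cdot\mid A_{i-1})$ on $N(u)\cap W$. In this mode, $\ell=k-K+\lceil\varepsilon k\rceil$.

**Probe mode.** Let $Z$ be the set of children whose coins were inspected in earlier steps or calls. A *round at $u$* starts with $B_u=\emptyset$. It repeatedly probes the child $j\in N(u)\setminus Z$, not yet probed in this round, with the largest $\phi(j\mid A_{i-1}\cup B_u)$, and adds $j$ to $B_u$ if its coin is $1$. It ends when $|B_u|=b$ or no child remains. The menu is $\{\emptyset,B_u\}$.

The round at $u_i$ is run first, with the real coins. The other rounds share the coins just seen and one set of freshly simulated values for all other coins. Only the children probed at $u_i$ then join $Z$. Given the past, the coin vector used in a step therefore has the product law and is independent of $u_i$, and the real coins outside $Z$ stay fresh.

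In this mode, $\ell=\ell_0:=\lceil\varepsilon^3k\rceil$, and we write $z$ in place of $x$.

**Splitting the budget.** A *run* uses a number $\sigma\in[0,K]$, computed from $W$ and independent randomness, as a substitute for $\sigma^*$. Let
$$\hat\sigma=\varepsilon k\bigl(4+\lfloor\sigma/(\varepsilon k)\rfloor\bigr)\in[\sigma+3\varepsilon k,\ \sigma+4\varepsilon k].$$
A run makes one block call with $\kappa=K-\sigma$, for which we set $\gamma=1$. It also makes one or two probe calls, each with $\kappa=\hat\sigma/\gamma$ for its own $\gamma\in[1,1/\varepsilon]$. The probe budgets sum to at most $\hat\sigma$. The first probe call starts from $\emptyset$, and its output is called $B$.

**Theoretical guarantees.** Pad $x^*$ so that it has the same sum as $x$. The analysis also provides a vector $z^*\ge0$ with sum $\ell_0$ that depends only on the instance. The cost of using the wrong parameters in step $i$ is
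$$r_i=\begin{cases}\langle x^*-x,s_i\rangle-\lambda_i(\sigma^*-\sigma)&\text{in block mode,}\\ \gamma\langle z^*-z,s_i\rangle+\lambda_i(\sigma^*-\sigma)&\text{in probe mode.}\end{cases}$$
We use two weighted sums of these costs:
$$\bar r=\frac1\ell\sum_{i=1}^\ell r_i,\qquad \tilde r=\frac1{\gamma\ell}\sum_{i=1}^\ell\Bigl(1-\frac1{\gamma\ell}\Bigr)^{\ell-i}r_i .$$

**Proposition 2.** *Fix the vectors of a run and the rule that produces $\sigma$. Let $\phi$ be monotone and submodular, with $0\le\phi\le f$, and be determined by $\hat\sigma$. There are random sets $L^\circ\subseteq L$ and $L'$ such that $(\hat\sigma,B,L')$ and $(\hat\sigma,B,L^\circ)$ have the same law and*
$$\mathbb Ef(H\cup L^\circ)\ge(1-O(\varepsilon))\mathrm{OPT}.\tag{1}$$
*Moreover, with $T=H$ for the block call and $T=L'$ for a probe call,*
$$\mathbb E\phi(T\mid A_\ell)\le\gamma\,\mathbb E\phi(A_\ell\mid A_0)+\mathbb E\bar r+O(\varepsilon)\mathrm{OPT},\tag{2}$$
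$$\mathbb E\phi(A_\ell\mid A_0)\ge(1-e^{-1/\gamma})\,\mathbb E\phi(T\mid A_0)-\mathbb E\tilde r-O(\varepsilon/\gamma)\mathrm{OPT}.\tag{3}$$

The set $L'$ is essentially an independent copy of $L$. The shared set $B$ cannot tell the two apart, although a personalized set can.

### 3.2 General Submodular Objectives

Our main algorithm places the block call between two probe calls.

> **Algorithm 2** Three-phase run, with parameters $\theta=(z,x,z')$ and $\sigma$
>
> 1. $B\leftarrow\mathrm{Fill}(f,\emptyset,z,5\hat\sigma/6)$ in probe mode.
> 2. $A\leftarrow\mathrm{Fill}(f,B,x,K-\sigma)$ in block mode.
> 3. Return $\mathrm{Fill}(f,A,z',\hat\sigma/6)$ in probe mode.

It remains to learn the parameters. Let $\theta^*=(z^*,x^*,z^*)$ and $c=(1+q)e^{-1/6}-1$. With superscripts indicating the phase, the combination of costs that appears in the analysis is
$$c\,\bar r^{(1)}+e^{-1/6}\tilde r^{(2)}+\tilde r^{(3)}=\langle\theta^*-\theta,v\rangle+(\sigma^*-\sigma)v_0 .\tag{4}$$
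The coefficients $v$ and $v_0$ are explicit linear combinations of the $s_i$ and $\lambda_i$. A simulated run computes them without knowing $\theta^*$ or $\sigma^*$. Below, $\Pi$ denotes Euclidean projection onto the range of a parameter.

> **Algorithm 3** Training and test
>
> *Adaptation to a task $W$.* Set $\sigma^1(W)=0$. Given $\sigma^t(W)$, simulate a run on $W$ with parameters $(\theta^t,\sigma^t(W))$ and fresh parents and coins. Set $\sigma^{t+1}(W)=\Pi(\sigma^t(W)+v_0/\sqrt M)$.
>
> *Training.* Choose $\theta^1$ arbitrarily. For $t=1,\dots,M$, sample a new task $W$, compute $\sigma^t(W)$, and simulate a run with $(\theta^t,\sigma^t(W))$. Set $\theta^{t+1}=\Pi(\theta^t+v/\sqrt M)$.
>
> *Test.* Choose $t\in\{1,\dots,M\}$ uniformly and buy the parents for $\theta^t$. For the real task $W$, compute $\sigma^t(W)$ and execute the run.

**Proposition 3.** *For a sufficiently large polynomial $M$, the test run satisfies*
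$$\mathbb E\bigl[\langle\theta^*-\theta,v\rangle+(\sigma^*-\sigma)v_0\bigr]\le\varepsilon\,\mathrm{OPT}.$$
*This holds for any polynomially bounded coefficients $(v,v_0)$ computed from a run and any fixed $\theta^*$ in the range of $\theta$.*

Using only the first two phases, our analysis would give $1/2$. The bad case is that $H$ adds little to $B$. But then $L\cup B$ is nearly optimal, and hence so is $L'\cup B$. The third phase can compete with $L'$ even after personalization, so it gains the most in exactly this case.

**Theorem 3.1.** *For every fixed $\varepsilon>0$, adaptive seeding with a monotone submodular objective has a randomized polynomial-time policy of value at least*
$$\bigl((1-1/e)e^{-1/6}-\varepsilon\bigr)\mathrm{OPT}.$$
*In particular, it has a $0.535$-optimal policy.*

### 3.3 Coverage Objectives

Suppose that each child covers a subset of an explicitly given weighted universe, and that $f(T)$ is the weight covered by $T$. We can then learn which points each kind of call should concentrate on.

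**Theorem 3.2.** *For every fixed $\varepsilon>0$, adaptive seeding with a coverage objective has a randomized polynomial-time policy of value at least*
$$\bigl(1-qe^{1/q-2}-\varepsilon\bigr)\mathrm{OPT}.$$
*In particular, it has a $0.583$-optimal policy.*

The theorem extends to influence in the independent cascade and linear threshold models, which is an average of coverage functions [6]. The influence of a nonempty set lies between $1$ and the number of nodes. By Hoeffding's inequality and a union bound, polynomially many samples therefore approximate it on all sets within a factor $1\pm\varepsilon$.

### 3.4 Probabilities Bounded Below

If no child is very unlikely, a small amount of noise makes each large group of the optimum improbable even when the task is known. A single block call then suffices.

**Theorem 3.3.** *For every fixed $p_0,\varepsilon>0$, instances with a monotone submodular objective and $\min_jp_j\ge p_0$ have a randomized polynomial-time $(1-1/e-\varepsilon)$-optimal policy.*

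Instances with one parent and all $p_j=1$ contain maximum coverage. Any constant ratio above $1-1/e$ is therefore NP-hard [8].

**Remark 1.** The running time is $n^{\mathrm{poly}(1/\varepsilon)}$ in Theorems 3.1 and 3.2, times a polynomial in the size of the universe in the latter. In Theorem 3.3 the exponent depends on $\varepsilon$ and $p_0$. We have not optimized these exponents, and the policies are not practical as stated.

# Supplementary Material

We use the following standard fact. If a random subset $T'$ of a fixed set $T$ contains each element with probability at least $1-\eta$, with arbitrary correlations, then
$$\mathbb Ef(T')\ge(1-\eta)f(T).\tag{5}$$
To see this, order $T$. The value $f(T')$ is at least the sum, over $j\in T'$, of the marginal of $j$ given all its predecessors in $T$.

## 4 Proof of Lemma 1

**Part 1.** Let $Y_0=\{j:p_j<\varepsilon/n\}$. Form a second instance in which these children have probability $\varepsilon/n$ and the objective is
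$$f(T\setminus Y_0)+\sum_{j\in T\cap Y_0}\frac{np_j}{\varepsilon}f(\{j\}).$$
This preserves submodularity and coverage. We may assume $|S|<k$, since otherwise no child can be chosen. For a policy that neither reads nor uses $Y_0$, define its score as
$$\mathbb E\Bigl[f(T)+\sum_{j\in Y_0\cap N(S)}p_jf(\{j\})\Bigr].$$

In either instance, any policy gives one of this kind whose score is at least its value. To obtain it, simulate the coordinates in $Y_0$, delete $Y_0$ from the output, and use subadditivity.

Conversely, a policy of this kind gives a policy for either instance. Output $\{j\}$ if $j$ is the only child of $Y_0\cap N(S)$ that appears, and output $T$ otherwise. The probabilities in $Y_0$ sum to at most $\varepsilon$, so the value is at least $1-\varepsilon$ times the score.

The two instances are thus equivalent up to a factor $1-O(\varepsilon)$. Finally, rescale the objective.

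**Part 2.** For constant $k$, enumerate $S$, solve the second stage exhaustively, and estimate values by sampling.

**Part 3.** Suppose that $k_1+k_2-k=\eta k>0$. The larger of $k_1,k_2$ is at least $k/2$. Pad the corresponding set with dummies to that size and delete $\eta k$ uniformly random members. If parents are deleted, simulate the children that are no longer observed and remove them from the output. Each output element survives with probability at least $1-2\eta$, so (5) proves both claims. ∎

## 5 Proof of Proposition 1

Let $O$ be a best subset of $W\cap N(S^*)$ of size at most $K$. Intersecting the optimal second stage with $W$ and applying (5) gives $\mathbb Ef(O)\ge(1-\varepsilon)\mathrm{OPT}$.

Put $\delta=\varepsilon^{20}$, so that $D/2=1/(\varepsilon\delta^2)$. Let $F=\{j:\Pr(j\in O)>\delta p_j\}$. Then $\sum_{j\in F}p_j\le k/\delta$. For $u\in S^*$, let
$$m_u=\sum_{j\in F(u)}p_j,\qquad x_u^*=1+\lfloor\varepsilon\delta m_u\rfloor,$$
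and let $x^*_u=0$ elsewhere. The sum of $x^*$ is at most $|S^*|+\varepsilon k$.

Consider the pieces $O(u)\cap F$ and $O(u)\setminus F$. Put a piece in $L$ if it has more than $Dx_u^*/2$ elements, and in $H$ otherwise. All claims are now immediate except the bound on $\Pr(j\in L)$ for $j\in F(u)$.

If such a child is in $L$, then $j\in W$ and at least $Dx^*_u/2$ other members of $F(u)$ are in $W$. By independence and Markov's inequality,
$$\Pr(j\in L)\le p_j\frac{2m_u}{Dx_u^*}\le\frac{2p_j}{D\varepsilon\delta}=\delta p_j .\qquad∎$$

## 6 Proof of Proposition 2

**Progress and stopping.** Given the past and the menus, $u_i$ has law $x/\ell$. Hence
$$\ell\,\mathbb E\phi(A_i\mid A_{i-1})=\mathbb E\bigl[\langle x,s_i\rangle+\lambda_i\kappa\bigr].\tag{6}$$

Each $|T_i|$ is at most $\varepsilon^5k$ and has conditional mean at most $\kappa/\ell$. Since $\kappa\le2k$, the centered sizes form a martingale of total variance at most $2\varepsilon^5k^2$. A stop requires this martingale to exceed $\varepsilon^2k$. By the maximal inequality, conditionally on everything before a call,
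$$\Pr(\text{the call stops early})\le2\varepsilon.\tag{7}$$

Each call adds at most $\kappa+2\varepsilon^2k$ children. A run thus buys at most $k-K+O(\varepsilon k)$ parents and $K+O(\varepsilon k)$ children. By Lemma 1, the children it selects have expected value at most $2\,\mathrm{OPT}$.

**Probe steps.** Call a law $\nu$ on sets *admissible* if $\nu(T)\le\varepsilon^{-3}\Pr(L=T)$ for every nonempty $T$. By Proposition 1, a set $L'$ with such a law has at most $2k/D$ nonempty parts $L'(u)$, and
$$\Pr(j\in L')\le\varepsilon^{17}p_j=\varepsilon^{15}c_j .\tag{8}$$
For $u\in S^*$, define
$$z_u^*=\varepsilon^{-3}\Bigl(\Pr(L(u)\ne\emptyset)+\frac{\mathbb E|L(u)|}{b}\Bigr)+\varepsilon^8 .$$
These numbers sum to at most $\varepsilon^{-3}(2k/D+k/b)+\varepsilon^8k\le\ell_0$. Pad $z^*$ so that its sum is $\ell_0$.

**Lemma 2.** *Suppose that, given $(W,\sigma)$, the set $L'$ has an admissible law, is independent of the run, and has size at most $m=m(W,\sigma)$. Then every probe step satisfies*
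$$\mathbb E\phi(L'\mid A_{i-1})\le\mathbb E\bigl[\langle z^*,s_i\rangle+\lambda_i(m+2\varepsilon k)\bigr]+2\varepsilon\,\mathrm{OPT}+2\varepsilon\,\mathbb Ef(L').$$

*Proof.* By (7) and conditional independence, the event that the call has already stopped contributes at most $2\varepsilon\,\mathbb Ef(L')$. Now condition on a past in which it has not stopped, and write $A=A_{i-1}$.

Let $P_u$ be the set probed by the round at $u$, and let $G_u=\phi(B_u\mid A)$. Whether $j$ is probed does not depend on its own coin. Therefore
$$\mathbb E\sum_{j\in P_u}c_j\phi(j\mid A)=\mathbb E\sum_{j\in B_u}\phi(j\mid A)\le b\,\mathbb EG_u .\tag{9}$$

If $j\in N(u)\setminus(Z\cup P_u)$, the round ended with $b$ successes. Each was preferred to $j$, so $\phi(j\mid A\cup B_u)\le G_u/b$. Submodularity gives
$$\phi(L'(u)\mid A)\le\Bigl(\mathbf 1[L'(u)\ne\emptyset]+\frac{|L'(u)|}b\Bigr)G_u+\sum_{j\in L'(u)\cap(Z\cup P_u)}\phi(j\mid A).$$
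Sum over $u\in S^*$ and take expectations, using (8) and (9):
$$\mathbb E\phi(L'\mid A)\le\sum_{u\in S^*}\pi_u\,\mathbb EG_u+\varepsilon^{15}\sum_{j\in Z}c_j\phi(j\mid A),\tag{10}$$
where $\pi_u=\Pr(L'(u)\ne\emptyset)+\mathbb E|L'(u)|/b+\varepsilon^8$.

We have $G_u\le s_{i,u}+\lambda_ib$ and $\pi_u\le z^*_u$. Also,
$$b\sum_u\pi_u\le 2bk/D+m+\varepsilon k\le m+2\varepsilon k .$$
The first sum in (10) is thus at most $\mathbb E[\langle z^*,s_i\rangle+\lambda_i(m+2\varepsilon k)]$.

For the last sum, remove the conditioning. Consider an earlier probe step $i'$, in a call with vector $z$ and budget $\kappa$, and note that $\kappa\ge\ell_0$. Marginals only decrease during the run. By (9), the children that joined $Z$ in step $i'$ contribute in expectation at most
$$b\,\mathbb EG_{u_{i'}}\le b\,\mathbb E\Bigl[\frac{\langle z,s_{i'}\rangle}{\ell_0}+\lambda_{i'}b\Bigr]\le b^2\,\mathbb E\phi(A_{i'}\mid A_{i'-1}),$$
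where the last inequality uses (6). Summing over $i'$ shows that the last term of (10) has expectation at most $\varepsilon^{15}b^2\cdot2\,\mathrm{OPT}=2\varepsilon\,\mathrm{OPT}$. ∎

The same proof applies to a single probe call from $\emptyset$ with $\phi=f$, $z=z^*$ and $\kappa=m=k$. Its output $B$ has value at most $2\,\mathrm{OPT}$ by Lemma 1. Averaging the inequality of the lemma over its steps and using (6) gives
$$\mathbb Ef(L')\le\mathbb Ef(B)+\mathbb Ef(L'\mid B)\le(2+2\varepsilon)\mathbb Ef(B)+2\varepsilon\,\mathrm{OPT}+2\varepsilon\,\mathbb Ef(L').$$
Consequently, every admissible law $\nu$ satisfies
$$\mathbb E_{L'\sim\nu}f(L')\le5\,\mathrm{OPT}.\tag{11}$$

**The sets $L^\circ$ and $L'$.** The *class* of a run is the pair $(\hat\sigma,\lfloor\sigma^*/(\varepsilon k)\rfloor)$. There are at most $4\varepsilon^{-2}$ classes. Call a class *rare* if its probability is less than $\varepsilon^3$. The rare classes have total probability at most $4\varepsilon$. Let $L^\circ=\emptyset$ on rare classes and $L^\circ=L$ otherwise.

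The law that gives each nonempty $T$ the mass $\Pr(L=T,\text{ rare})/(4\varepsilon)$, and gives the remaining mass to $\emptyset$, is admissible. By (11), $\mathbb Ef(L\setminus L^\circ)\le20\varepsilon\,\mathrm{OPT}$. Together with Proposition 1, this proves (1).

Given the class, draw $L'$ from the conditional law of $L^\circ$, independently of everything else. This law is admissible, $|L'|\le\sigma^*+\varepsilon k$, and $\mathbb Ef(L')\le\mathrm{OPT}$.

The law of $B$ given $(W,\sigma)$ depends only on $\hat\sigma$. So, given the class, $B$ is independent of both $L^\circ$ and $L'$. This proves the equality of laws.

**The inequalities.** We claim that every step satisfies
$$\mathbb E\phi(T\mid A_{i-1})\le\gamma\ell\,\mathbb E\phi(A_i\mid A_{i-1})+\mathbb Er_i+O(\varepsilon)\mathrm{OPT}.\tag{12}$$

In probe mode, $\gamma\ge1$ and $\gamma\kappa\ge\sigma+3\varepsilon k$ imply
$$\langle z^*,s_i\rangle+\lambda_i(\sigma^*+3\varepsilon k)\le\gamma\bigl(\langle z,s_i\rangle+\lambda_i\kappa\bigr)+r_i .$$
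Lemma 2 and (6) now give (12).

In block mode, $H(u)$ is a disjoint union of at most $x_u^*$ sets from $\mathcal M_u$. Before a stop, we therefore have
$$\phi(H\mid A_{i-1})\le\langle x^*,s_i\rangle+\lambda_i(K-\sigma^*)=\langle x,s_i\rangle+\lambda_i\kappa+r_i .$$
By (7), stopping contributes at most $2\varepsilon\,\mathbb Ef(H)\le2\varepsilon\,\mathrm{OPT}$. Again (6) gives (12).

Averaging (12) over $i$ and using $\phi(T\mid A_\ell)\le\phi(T\mid A_{i-1})$ proves (2).

For (3), let $\Delta_i=\mathbb E\phi(T\cup A_0)-\mathbb E\phi(A_i)$. By monotonicity, $\Delta_{i-1}\le\mathbb E\phi(T\mid A_{i-1})$. Hence (12) gives
$$\Delta_i\le\Bigl(1-\frac1{\gamma\ell}\Bigr)\Delta_{i-1}+\frac{\mathbb Er_i+O(\varepsilon)\mathrm{OPT}}{\gamma\ell}.$$
Since $\Delta_0\ge0$, iterating yields $\Delta_\ell\le e^{-1/\gamma}\Delta_0+\mathbb E\tilde r+O(\varepsilon/\gamma)\mathrm{OPT}$. This is (3). ∎

## 7 Proof of Proposition 3

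We use the following bound [11]. On a compact convex set of diameter at most $\Gamma$, the updates $a^{t+1}=\Pi(a^t+v^t/\sqrt M)$ with $\|v^t\|\le\Gamma$ satisfy
$$\frac1M\sum_{t=1}^M\langle a^*-a^t,v^t\rangle\le\frac{\Gamma^2}{\sqrt M}$$
for every $a^*$ in the set and every sequence $(v^t)$. In our case $\Gamma$ is polynomially bounded.

First apply the bound to the training updates, with comparator $\theta^*$. Given the earlier history, the $t$-th training run has the law of a test run with index $t$. Thus $\mathbb E\langle\theta^*-\theta,v\rangle\le\Gamma^2/\sqrt M$.

Next fix the whole training history and an independent task $W$. Apply the bound to $M$ adaptation steps, with comparator $\sigma^*(W)$. The $t$-th simulated run has the law of a test run on $W$ with index $t$. Thus $\mathbb E[(\sigma^*-\sigma)v_0]\le\Gamma^2/\sqrt M$.

Since $\mathrm{OPT}\ge\varepsilon/n$, a polynomial $M$ suffices. ∎

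## 8 Proof of Theorem 3.1

Fix the training history and the index $t$. Let $g=\mathbb Ef(B)$ and $h=\mathbb Ef(H\mid B)$, and let $V$ be the expected value of the output. We suppress additive terms $O(\varepsilon)\mathrm{OPT}$.

For phase 1, use (1), the equality of laws, and (2) with $\gamma=6/5$:
$$\mathrm{OPT}\le g+h+\mathbb Ef(L^\circ\mid B)=g+h+\mathbb Ef(L'\mid B)\le\tfrac{11}5g+h+\mathbb E\bar r^{(1)}.\tag{13}$$

For phase 2, inequality (3) gives
$$\mathbb Ef(A)\ge g+qh-\mathbb E\tilde r^{(2)}.\tag{14}$$

For phase 3, note that $B\subseteq A$ and $f(H\mid B\cup L^\circ)\le f(H\mid B)$. Therefore
$$\mathbb Ef(L'\cup A)\ge\mathbb Ef(L'\cup B)=\mathbb Ef(L^\circ\cup B)\ge\mathrm{OPT}-h .$$
Inequality (3) with $\gamma=6$ now gives
$$V\ge e^{-1/6}\,\mathbb Ef(A)+(1-e^{-1/6})(\mathrm{OPT}-h)-\mathbb E\tilde r^{(3)}.$$

Substituting (14), we obtain
$$V\ge(1-e^{-1/6})\mathrm{OPT}+e^{-1/6}g+ch-\mathbb E\bigl[e^{-1/6}\tilde r^{(2)}+\tilde r^{(3)}\bigr].$$
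Here $0<c<0.382$ and $e^{-1/6}>0.846>\frac{11}5c$. We may therefore apply (13), which gives
$$V\ge(1-e^{-1/6}+c)\,\mathrm{OPT}-\mathbb E\bigl[c\,\bar r^{(1)}+e^{-1/6}\tilde r^{(2)}+\tilde r^{(3)}\bigr].$$

The coefficient of $\mathrm{OPT}$ equals $qe^{-1/6}=0.53507\ldots$. After averaging over the history and $t$, the subtracted term is at most $\varepsilon\,\mathrm{OPT}$ by (4) and Proposition 3. Lemma 1 and a rescaling of $\varepsilon$ finish the proof. ∎

## 9 Proof of Theorem 3.2

Let $U$ be the set of points covered by some child, with weights $\mu_\omega$. Write $\chi_T(\omega)$ for the indicator that $T$ covers $\omega$. For $w\in[0,1]^U$, let $f_w(T)=\sum_\omega\mu_\omega w_\omega\chi_T(\omega)$.

**The run.** The shared parameters are now $x$, $z$, and one vector $w^\tau\in[0,1]^U$ for each possible value $\tau$ of $\hat\sigma$. With $\phi=f_{w^{\hat\sigma}}$, a run computes
$$B=\mathrm{Fill}(\phi,\emptyset,z,\varepsilon\hat\sigma)\ \text{ in probe mode},\qquad A=\mathrm{Fill}(\phi,\emptyset,x,K-\sigma)\ \text{ in block mode}.$$

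Every point satisfies $\chi_{H\cup L^\circ}\le1-w^{\hat\sigma}_\omega+w^{\hat\sigma}_\omega(\chi_H+\chi_{L^\circ})$, and $\mathbb E\phi(L^\circ)=\mathbb E\phi(L')$. Apply (3) to both calls, using $\gamma=1/\varepsilon$ and $1-e^{-\varepsilon}\ge\varepsilon(1-\varepsilon)$ for the probe call. Together with (1), this gives
$$\mathrm{OPT}\le\mathbb E\Lambda(w)+\mathbb E\bigl[\tilde r^{\rm block}/q+\tilde r^{\rm probe}/\varepsilon\bigr]+O(\varepsilon)\mathrm{OPT},\tag{15}$$
where
$$\Lambda(w)=\sum_\omega\mu_\omega\Bigl[1+w^{\hat\sigma}_\omega\Bigl(\frac{\chi_A(\omega)}q+\frac{\chi_B(\omega)}\varepsilon-1\Bigr)\Bigr].$$

For a given outcome $(\hat\sigma,A,B)$, the function $\Lambda$ is affine. Hence, for any fixed $w^*$, the quantity
$$\Lambda(w)-\Lambda(w^*)+\tilde r^{\rm block}/q+\tilde r^{\rm probe}/\varepsilon$$
has the form of the right side of (4), with $\theta^*=(x^*,z^*,w^*)$. Its coefficients do not depend on $w^*$. Run Algorithm 3 with these coefficients. By (15) and Proposition 3, the test run satisfies
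$$\mathbb E\Lambda(w^*)\ge(1-O(\varepsilon))\mathrm{OPT}\quad\text{for every fixed }w^*.$$

Taking probabilities over the whole experiment, including training, define the constants
$$\alpha^\tau_\omega=\mathbb E[\chi_A(\omega)\mid\hat\sigma=\tau],\qquad\beta^\tau_\omega=\mathbb E[\chi_B(\omega)\mid\hat\sigma=\tau]/\varepsilon .$$
Set the $(\tau,\omega)$ coordinate of $w^*$ to $1$ if $\alpha^\tau_\omega/q+\beta^\tau_\omega<1$, and to $0$ otherwise. We obtain
$$\sum_\tau\Pr(\hat\sigma=\tau)\sum_\omega\mu_\omega\min\{1,\ \alpha^\tau_\omega/q+\beta^\tau_\omega\}\ge(1-O(\varepsilon))\mathrm{OPT}.\tag{16}$$

**The policy.** For each $\tau$ and each $m\le1/\varepsilon$, simulate independent copies of the whole experiment until one has $\hat\sigma=\tau$. Keep its parameters $(z,w^\tau)$ and buy $\ell_0$ fresh parents according to $z$. These purchases total $O(\varepsilon k)$ parents.

We give up after $M'$ attempts. A value $\tau$ of probability $\pi$ is both needed and missed with probability at most $\pi(1-\pi)^{M'}/\varepsilon\le1/(\varepsilon M')$. For a large polynomial $M'$, the total loss is at most $\varepsilon\,\mathrm{OPT}$.

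Independently, train once more and execute only the block call of the test run on the real task. This produces $A$ and $\hat\sigma$. Then execute the $1/\varepsilon$ probe calls prepared for $\tau=\hat\sigma$. The $m$-th one starts from $\emptyset$ and uses its own coins $Q_m$ and its own set $Z$. Output the union of all these sets. Its size is at most
$$K-\sigma+2\varepsilon^2k+\frac{\varepsilon\hat\sigma+2\varepsilon^2k}{\varepsilon}=K+O(\varepsilon k).$$

Given $\hat\sigma=\tau$, the sets are independent. With $\alpha=\alpha^\tau_\omega$ and $\beta=\beta^\tau_\omega$, the point $\omega$ is covered with probability
$$1-(1-\alpha)(1-\varepsilon\beta)^{1/\varepsilon}\ge1-(1-\alpha)e^{-\beta}.$$
We claim that
$$1-(1-\alpha)e^{-\beta}\ge\bigl(1-qe^{1/q-2}\bigr)\min\{1,\ \alpha/q+\beta\}.\tag{17}$$

For $\alpha\le1$, the left side is nondecreasing, vanishes at the origin, and is concave along rays from the origin. It therefore suffices to check (17) when $\alpha/q+\beta=1$. There, $(1-\alpha)e^{\alpha/q-1}$ is maximized at $\alpha=1-q$, with value $qe^{1/q-2}$.

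Combining (16), (17) and Lemma 1 proves the theorem. Numerically, $1-qe^{1/q-2}=0.5838\ldots$. ∎

## 10 Proof of Theorem 3.3

The run is a single block call $\mathrm{Fill}(f,\emptyset,x,K)$, and only $x$ is trained. We choose a larger constant $D=D(\varepsilon,p_0)\ge\varepsilon^{-5}$ below and again assume $D\le\varepsilon^5k$. We also replace the benchmark of Proposition 1.

**Small sets expand.** Obtain $W'$ and $W''$ from $W$ independently, by keeping each element with probability $1-\varepsilon$. Each coordinate of $W'$ takes both values with probability at least $\zeta=\min\{\varepsilon,p_0/2\}$. With $p'_j=\Pr(j\in W')$, the $j$-th coordinates of $W'$ and $W''$ have correlation
$$\frac{1-\varepsilon-p'_j}{1-p'_j}\in[0,1-\varepsilon].$$

We use the General Hypercontractivity Theorem [14, Chapter 10]. Consider a product of finite probability spaces in which every outcome of every factor has probability at least $\zeta$. For $a>2$ and $0\le\rho\le(a-1)^{-1/2}\zeta^{1/2-1/a}$, the noise operator satisfies $\|\mathsf T_\rho F\|_2\le\|F\|_{a/(a-1)}$.

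Choose $a>2$ so close to $2$ that $\rho=\sqrt{1-\varepsilon}$ is allowed. For any family $E$ of subsets of $Y$, the Fourier expansion of $\mathbf 1_E$ then gives
$$\Pr(W'\in E,\ W''\in E)\le\|\mathsf T_\rho\mathbf 1_E\|_2^2\le\Pr(W'\in E)^{2-2/a}.$$
For $D$ large enough, every nonempty $E$ with $\Pr(W'\in E)\le1/(\varepsilon D)$ therefore satisfies
$$\Pr(W''\in E\mid W'\in E)\le\varepsilon^8.\tag{18}$$

**The benchmark.** Let $O$ be a best subset of $W'\cap N(S^*)$ of size at most $K$. By (5), $\mathbb Ef(O)\ge(1-2\varepsilon)\mathrm{OPT}$. Put $x_u^*=1+\lfloor\varepsilon\,\mathbb E|O(u)|\rfloor$ for $u\in S^*$. These numbers sum to at most $|S^*|+\varepsilon k$, and we pad $x^*$ as before.

Call $O(u)$ *large* if $|O(u)|>Dx_u^*$. Let $E_u$ be the family of values of $W'$ for which this happens. By Markov's inequality, $\Pr(W'\in E_u)\le1/(\varepsilon D)$.

By (18), every nonempty $E\subseteq E_u$ has a member $J$ with $\Pr(W''\in E\mid W'=J)\le\varepsilon^8$. Removing such members one at a time orders $E_u$ as $J_1,J_2,\dots$ so that
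$$\Pr(W''\in E_{\ge m}\mid W'=J_m)\le\varepsilon^8,\qquad\text{where }E_{\ge m}=\{J_m,J_{m+1},\dots\}.$$

When $W'=J_m$, discard $O(u)$ if $\Pr(W''\in E_{\ge m}\mid W)>\varepsilon^7$. Let $O^-$ be what remains after doing this for every $u$. It has two properties.

- Given $W'$, each part $O(u)$ is discarded with probability at most $\varepsilon$, by Markov's inequality. Hence (5) gives $\mathbb Ef(O^-)\ge(1-3\varepsilon)\mathrm{OPT}$.
- Given $W$, the indices $m$ that do not lead to a discard form a suffix of the order. Since $W'$ and $W''$ have the same conditional law, $O^-(u)$ is large with conditional probability at most $\varepsilon^7$.

**One step.** Consider a step before a stop, and write $A=A_{i-1}$. If $T=O^-(u)$ is not large, it splits into at most $x^*_u$ sets from the menu. Thus $f(T\mid A)\le x_u^*s_{i,u}+\lambda_i|T|$.

If $T$ is large, let $m=\lfloor\varepsilon^5|T|\rfloor\ge\varepsilon^5|T|/2$. The greedy prefix of length $m$ is on the menu. By the greedy bound [7], its gain is at least
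$$\bigl(1-e^{-m/|T|}\bigr)f(T\mid A)\ge(1-\varepsilon)\frac m{|T|}f(T\mid A).$$
Its gain is also at most $s_{i,u}+\lambda_im$. Therefore
$$(1-\varepsilon)f(T\mid A)\le2\varepsilon^{-5}s_{i,u}+\lambda_i|T| .$$

Given $W$, the run is independent of $W'$. Summing over $u$ and averaging over $W'$ gives
$$(1-\varepsilon)\,\mathbb E\bigl[f(O^-\mid A)\,\big|\,W,A\bigr]\le\sum_{u\in S^*}(x_u^*+2\varepsilon^2)s_{i,u}+\lambda_iK\le(1+\varepsilon)\bigl(\langle x^*,s_i\rangle+\lambda_iK\bigr).$$

Together with (6), (7) and $\mathbb Ef(O^-)\le\mathrm{OPT}$, this proves (12) with $T=O^-$, $\gamma=1$ and $r_i=\langle x^*-x,s_i\rangle$. The derivation of (3) then yields
$$\mathbb Ef(A_\ell)\ge(1-1/e-O(\varepsilon))\,\mathrm{OPT}-\mathbb E\tilde r .$$
Train $x$ by Algorithm 3 with the coefficients of $\tilde r$. Proposition 3 bounds the average of $\mathbb E\tilde r$ by $\varepsilon\,\mathrm{OPT}$. Lemma 1 and a rescaling of $\varepsilon$ complete the proof. ∎
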